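\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rt}{\widetilde{\mathbf{R}}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\dx}{\delta\mathbf{x}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The worst-case trade-off between iteration count and observation-error inflation
in linear variational data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
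Operational variational data assimilation stops its minimisation after a fixed number of iterations.
When observation errors are correlated, convergence can be so slow that their covariance matrix ($\R$)
is deliberately replaced by a better-conditioned one. How much accuracy must be given up for a given
number of iterations, and at which scales, has been studied mainly by experiment.

In this article, we determine the worst-case trade-off for large linear Gaussian problems. The observation
operator $\Hm$, which may contain a forecast model, is accessed through products with $\Hm$ and $\Hm^\tp$.
It is known to satisfy $\Hm\B\Hm^\tp\preceq\Q$, where $\B$ is the background-error covariance matrix and
$\Q$ is given. Only these products are counted, and arithmetic is exact. We ask for which $\Rt\succeq\R$
a method with $\ell$ products of each kind can always match the optimal analysis of observations with error
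covariance $\Rt$. We show that $\ell+1$ explicit matrix inequalities, depending on $\ell$ free scalars, are
sufficient, and we give a short recurrence that delivers the guarantee. Conversely, if there are no more
observations than state variables, no adaptive or randomised method does better. In the basis that
diagonalises $\R$ and $\Q$, the variances of $\Rt$ must satisfy the same inequalities, up to any fixed
relative tolerance and a number of exceptions independent of the problem size. When $\Rt$ is diagonal in
that basis, we obtain the exact minimal iteration count in a large-system limit. The results are applied
to constant-parameter diffusion (Mat\'ern) covariances on arbitrary networks in any dimension.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Variational data assimilation estimates the state of the atmosphere or ocean by fitting a background state
and a set of observations, weighted by the inverses of their error covariance matrices $\B$ and $\R$.
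In the incremental formulation \citep{Courtier_1994}, the fit is obtained from quadratic sub-problems,
usually solved by a conjugate gradient method preconditioned by $\B$ (B-PCG; \citealp{Gurol_2014}).
Each iteration applies the linearised observation operator $\Hm$ and its adjoint. In four-dimensional
variational assimilation (4D-Var), these applications are model integrations, and only a few tens of them
can be afforded.

The choice of $\R$ therefore matters twice. It determines the accuracy of the converged analysis, and it
determines how close to convergence the minimisation gets. The second effect has been studied through
bounds on the condition number \citep{Haben_2011,Tabeart_2021}. \citet{Goux_2022} analysed it for
diffusion-modelled covariances on a uniform periodic grid. They found that observation errors smoother than
the background errors can slow B-PCG by orders of magnitude, so that an incorrect $\R$ gives a better
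truncated analysis than the correct one. They recommended a compromise between fidelity and convergence
rate; \citet{Goux_2025} met the same issue with altimeter data. For sample covariance matrices, the usual
compromises are ridge regression, which shifts all eigenvalues, and the minimum-eigenvalue method, which
raises the small ones \citep{Weston_2014,Tabeart_2020}. These studies compare particular modifications of
$\R$ within a particular solver. They leave open what the best compromise is, and whether another solver
could avoid it.

Complexity theory answers such questions when accuracy is a single number. Chebyshev-type methods are
optimal for linear equations accessed through matrix-vector products \citep{Nemirovsky_1992}.
For randomised methods and condition number $\kappa$, a lower bound of order
$\sqrt\kappa\log(1/\varepsilon)$ was proved by \citet{Derezinski_2026}, building on \citet{Chewi_2024};
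see also \citet{Shamir_2026}. For the sum of a smooth convex function and a convex function with a known
proximal map, \citet{Beck_2009} obtained the rate $O(\ell^{-2})$, and \citet{Jang_2023} found an exactly
optimal method. \citet{Spantini_2015} identified optimal approximations of a Gaussian analysis when the
resource is matrix rank. A modification of $\R$, however, can treat every scale differently, so the
accuracy at stake is a matrix. Since $\Hm$ may couple the scales, the problem does not reduce to
polynomial approximation on an interval.

In this article, we solve this matrix-valued problem for large linear Gaussian systems, in the worst case
over all $\Hm$ with $\Hm\B\Hm^\tp\preceq\Q$. We count only products with $\Hm$ and $\Hm^\tp$.
A method is said to \emph{attain} $\Rt$ if it is always as accurate as the optimal analysis of observations
with error covariance $\Rt$. We prove that $\ell$ iterations attain $\Rt$ whenever
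\begin{equation}
(1+t_kt_{k+1})^2\,\Rt\;\succeq\;(t_k+t_{k+1})^2\,\R+(t_{k+1}-t_k)^2\,\Q,\qquad k=0,\dots,\ell,
\label{eq_main}
\end{equation}
for some numbers $0<t_1<\dots<t_\ell<1$, where $t_0=-t_1$ and $t_{\ell+1}=1$ (Theorem~\ref{th_upper}).
No commutativity or grid structure is needed. When the observations do not outnumber the state variables,
we also prove a converse for all methods (Theorem~\ref{th_lower}). In the basis that diagonalises $\R$ and
$\Q$, the diagonal entries of an attainable $\Rt$ obey \eqref{eq_main}, up to an arbitrarily small tolerance
and a bounded number of exceptions. For $\Rt$ diagonal in that basis, the upper and lower iteration counts
coincide, as integers, in a large-system limit (Theorem~\ref{th_count}). To our knowledge, neither
\eqref{eq_main} nor its converse was known.

The article is organised as follows. Section~\ref{sec_problem} defines the problem, the cost model and the
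measure of accuracy. Section~\ref{sec_attainable} presents the iteration, the converse and the exact count,
and relates the count to condition numbers. Section~\ref{sec_diffusion} treats diffusion-modelled covariances.
Section~\ref{sec_conclusions} gives a summary and conclusions. The longer proofs are in
Appendices~\ref{app_lower}, \ref{app_count} and~\ref{app_matern}.

\section{The weighted least-squares problem}
\label{sec_problem}

\subsection{Problem formulation: the linear sub-problem}

Let $\B\in\mathbb{R}^{n\times n}$ and $\R\in\mathbb{R}^{m\times m}$ be symmetric positive definite (SPD).
We write $\mb{X}\preceq\mb{Y}$ if $\mb{Y}-\mb{X}$ is positive semi-definite, and
$\|\mb{x}\|^2_{\mb{X}}=\mb{x}^\tp\mb{X}\mb{x}$. The innovation vector is
\[
\mb{d}=\Hm\,\dx_{\rm t}+\boldsymbol{\epsilon}_{\rm o},\qquad
\dx_{\rm t}\sim N(\mb{0},\B),\qquad \boldsymbol{\epsilon}_{\rm o}\sim N(\mb{0},\R),
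\]
where $\dx_{\rm t}$ is the true state minus the background, and is independent of $\boldsymbol{\epsilon}_{\rm o}$.
The optimal increment minimises
\[
\tfrac12\|\dx\|^2_{\B^{-1}}+\tfrac12\|\Hm\,\dx-\mb{d}\|^2_{\R^{-1}} .
\]
With $\G=\Hm\B\Hm^\tp$, it equals $\B\Hm^\tp(\G+\R)^{-1}\mb{d}$, and its error covariance matrix is
\begin{equation}
\mb{P}(\R)=\B-\B\Hm^\tp(\G+\R)^{-1}\Hm\B .
\label{eq_P}
\end{equation}
The matrix $\mb{P}(\R)$ increases with $\R$ and never exceeds $\B$. If $m<n$, the condition number of the
$\B$-preconditioned Hessian matrix is $1+\lambda_{\max}(\R^{-1}\G)$.

\subsection{Solving the sub-problem with a fixed budget}
\label{sec_budget}

We fix an SPD matrix $\Q\in\mathbb{R}^{m\times m}$ and call $\Hm$ \emph{admissible} if $\G\preceq\Q$.
For example, let $\Hm=\Hm_0\mb{M}$, where $\Hm_0$ is a known selection operator and $\mb{M}$ is a
tangent-linear model that amplifies the $\B^{-1}$-norm by at most a factor $a$. Then $\Hm$ is admissible for
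\begin{equation}
\Q=a^2\,\Hm_0\B\Hm_0^\tp .
\label{eq_Q}
\end{equation}
Every admissible $\Hm$ arises in this way, with $\mb{M}=\B\Hm_0^\tp(\Hm_0\B\Hm_0^\tp)^{-1}\Hm$.

For $\ell\geq1$, an \emph{$\ell$-step method} is a measurable procedure that knows $\B$, $\R$, $\Q$ and
$\mb{d}$, computes at most $\ell$ products with $\Hm$ and at most $\ell$ with $\Hm^\tp$, and returns an
increment $\dx$. It has no other access to $\Hm$. It may be nonlinear, adaptive and randomised.
All other operations are free, and arithmetic is exact.

B-PCG stopped after $\ell$ iterations is an $\ell$-step method, since its last adjoint product is not needed
to form the iterate. This remains true with any substitute for $\R$ and any preconditioner built from the
known matrices.

\subsection{Accuracy expressed as an observation-error covariance matrix}

A \emph{target} is a symmetric matrix $\Rt\succeq\R$. A method \emph{attains} $\Rt$ if
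\begin{equation}
\mathbb{E}\big[(\dx-\dx_{\rm t})(\dx-\dx_{\rm t})^\tp\big]\preceq\mb{P}(\Rt)
\qquad\text{for every admissible }\Hm .
\label{eq_attain}
\end{equation}
The expectation uses the true covariance $\R$. Thus, for every linear function of the state, truncation
costs no more than would an additional observation error with covariance $\Rt-\R$. In particular, the
analysis is no worse than the background.

The usual practice of converging with a substitute $\R+\mb{E}$ can be expressed in the same terms.
Suppose that $\R+2\mb{E}$ is SPD. Multiplying out shows that the resulting error covariance is
$\mb{P}(\R+\mb{E}(\G+\R+2\mb{E})^{-1}\mb{E})$. Hence the converged analysis satisfies \eqref{eq_attain} with
$\Rt=\R+\mb{E}(\R+2\mb{E})^{-1}\mb{E}$.

Choose an invertible $\mb{T}$ such that
\[
\mb{T}\Q\mb{T}^\tp=\mb{I}_m,\qquad \mb{T}\R\mb{T}^\tp=\diag(r_1,\dots,r_m),
\qquad\text{and set}\qquad \tilde r_i=[\mb{T}\Rt\mb{T}^\tp]_{ii}.
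\]
We call the coordinates of $\mb{T}\mb{d}$ the \emph{modes}. The number $r_i$ is the smallest noise-to-signal
ratio that mode $i$ can have. A target is \emph{modal} if $\mb{T}\Rt\mb{T}^\tp$ is diagonal. Any target that
is a linear combination of $\R$ and $\Q$ is modal. If $\R$ and $\Q$ are circulant, the modes can be taken to
be real Fourier modes, and all circulant targets are modal.

\section{Accuracy attainable with a truncated minimisation}
\label{sec_attainable}

\subsection{Schedules}

A \emph{schedule} of length $\ell$ is a sequence $0<t_1<\dots<t_\ell<1$, completed by $t_0=-t_1$ and
$t_{\ell+1}=1$. For $0\leq k\leq\ell$, we define
\[
\alpha_k=\frac{t_k+t_{k+1}}{1+t_kt_{k+1}},\qquad
\beta_k=\frac{t_{k+1}-t_k}{1+t_kt_{k+1}},\qquad
\gamma_k=\frac{1-t_kt_{k+1}}{1+t_kt_{k+1}} .
\]
We also define
\[
g_{ij}=1-\alpha_i\alpha_j-\gamma_i\gamma_j+(-1)^{i+j}\beta_i\beta_j,\qquad
\Psi_t(r)=\max_{0\leq k\leq\ell}\big(\alpha_k^2r+\beta_k^2\big),\qquad
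\tau_\ell=\tan^2\frac{\pi}{4\ell+2}.
\]

\begin{lemma}
\label{lm_schedule}
Every schedule of length $\ell$ has the following properties.
\begin{enumerate}
\item[(i)] $0=\alpha_0<\dots<\alpha_\ell=1$, all $\beta_k$ and $\gamma_k$ are positive, $\beta_k<1$ for $k\geq1$,
and $\alpha_k/\gamma_k$ is strictly increasing.
\item[(ii)] $g_{ij}=0$ whenever $|i-j|\leq1$.
\item[(iii)] $\Psi_t(r)\geq\tau_\ell$ for $r\geq0$. For the \emph{uniform} schedule
$t_k=\tan\frac{(2k-1)\pi}{8\ell+4}$, all $\beta_k^2$ equal $\tau_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_k=\arctan t_k$. Then $\beta_k=\tan(\omega_{k+1}-\omega_k)$ and
$\alpha_k/\gamma_k=\tan(\omega_k+\omega_{k+1})$. For $k<\ell$, we also have
$\alpha_k=\tanh(\artanh t_k+\artanh t_{k+1})$. These formulae give (i).
Part (ii) follows by applying the identities
\begin{align*}
(1+st)^2-(s+t)^2&=(1-s^2)(1-t^2)=(1-st)^2-(t-s)^2,\\
(1+st)(1+tu)-(s+t)(t+u)&=(1-t^2)(1-su)=(1-st)(1-tu)+(t-s)(u-t)
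\end{align*}
to consecutive terms $s,t,u$ of the schedule. Finally,
$\frac12(\omega_1-\omega_0)+\sum_{k=1}^\ell(\omega_{k+1}-\omega_k)=\pi/4$. The largest gap is therefore at
least $\pi/(4\ell+2)$, and every gap has this value for the uniform schedule.
\end{proof}

\subsection{An iteration with a guaranteed analysis error}

Given a schedule and a target, define the symmetric matrices
\begin{equation}
\Z_{ij}=\Z_{ji}=\Rt-\alpha_i\alpha_j\R-(-1)^{i+j}\beta_i\beta_j\Q+g_{ij}\G,\qquad 0\leq i,j\leq\ell .
\label{eq_Z}
\end{equation}
By Lemma~\ref{lm_schedule}, the matrix
$\Z_{j,j-1}=\Rt-\alpha_j\alpha_{j-1}\R+\beta_j\beta_{j-1}\Q$ is SPD and does not involve $\Hm$.
Like the dual formulation of 4D-Var \citep{Courtier_1997}, our iteration works in observation space:
\begin{equation}
\mb{v}_{j-1}=\Z_{j,j-1}^{-1}\Big(\alpha_j\mb{d}-\sum_{i=0}^{j-2}\Z_{ji}\mb{v}_i\Big),\quad j=1,\dots,\ell;
\qquad
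\dx=\B\Hm^\tp\sum_{i=0}^{\ell-1}(1-\alpha_i)\mb{v}_i .
\label{eq_iteration}
\end{equation}
The inner sum is formed from the four running sums of $\mb{v}_i$, $\alpha_i\mb{v}_i$, $\gamma_i\mb{v}_i$
and $(-1)^i\beta_i\mb{v}_i$, with one product by $\G$ when $j\geq2$. The iteration therefore stores a fixed
number of vectors. It uses $\ell-1$ products with $\Hm$ and $\ell$ with $\Hm^\tp$.

\begin{theorem}
\label{th_upper}
Suppose that a schedule of length $\ell$ satisfies \eqref{eq_main}, that is,
\[
\Rt\succeq\alpha_k^2\R+\beta_k^2\Q\qquad\text{for }k=0,\dots,\ell .
\]
Then the $\ell$-step method \eqref{eq_iteration} attains $\Rt$.
\end{theorem}

\begin{proof}
Fix an admissible $\Hm$ and a vector $\mb{f}\in\mathbb{R}^n$, and let $\mb{b}=\Hm\B\mb{f}$.
Define $\mb{u}_\ell,\dots,\mb{u}_1$ by back substitution in
\begin{equation}
\sum_{j>i}\Z_{ij}\mb{u}_j=(1-\alpha_i)\mb{b},\qquad i=\ell-1,\dots,0,
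\label{eq_adjoint}
\end{equation}
and let $\mb{x}=\sum_{j\geq1}\alpha_j\mb{u}_j$. Equations~\eqref{eq_adjoint} and \eqref{eq_iteration} give
\[
\mb{f}^\tp\dx=\sum_i(1-\alpha_i)\mb{v}_i^\tp\mb{b}=\sum_{i<j}\mb{v}_i^\tp\Z_{ij}\mb{u}_j=\mb{x}^\tp\mb{d}.
\]
Since $\mb{x}$ does not depend on $\mb{d}$,
\begin{equation}
\mathbb{E}\big[(\mb{f}^\tp(\dx-\dx_{\rm t}))^2\big]
=\|\mb{f}\|^2_{\B}+\|\mb{x}\|^2_{\G+\R}-2\mb{b}^\tp\mb{x}.
\label{eq_variance}
\end{equation}

Choose $\mb{u}_0$ so that $\mb{y}=\sum_{j=0}^\ell\mb{u}_j$ equals $(\G+\Rt)^{-1}\mb{b}$. Set
$\mb{p}=\sum_{j=0}^\ell\gamma_j\mb{u}_j$ and $\mb{q}=\sum_{j=0}^\ell(-1)^j\beta_j\mb{u}_j$.
We evaluate $\sum_{i,j}\mb{u}_i^\tp\Z_{ij}\mb{u}_j$ first from \eqref{eq_Z} and then from \eqref{eq_adjoint},
using $\alpha_0=0$ and $\alpha_\ell=1$. This yields
\[
\|\mb{y}\|^2_{\G+\Rt}-\|\mb{x}\|^2_{\G+\R}-\|\mb{p}\|^2_{\G}-\|\mb{q}\|^2_{\Q-\G}
=\sum_{k=0}^\ell\|\mb{u}_k\|^2_{\Z_{kk}}+2\mb{b}^\tp(\mb{y}-\mb{x}).
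\]
The matrices $\G$, $\Q-\G$ and $\Z_{kk}=\Rt-\alpha_k^2\R-\beta_k^2\Q$ are positive semi-definite. Hence
\[
\|\mb{x}\|^2_{\G+\R}-2\mb{b}^\tp\mb{x}\leq\|\mb{y}\|^2_{\G+\Rt}-2\mb{b}^\tp\mb{y}
=-\mb{b}^\tp(\G+\Rt)^{-1}\mb{b}.
\]
By \eqref{eq_P}, the variance \eqref{eq_variance} is at most $\mb{f}^\tp\mb{P}(\Rt)\mb{f}$.
\end{proof}

The uniform schedule gives a guarantee that does not depend on the conditioning of the problem.

\begin{corollary}
\label{co_uniform}
For all SPD matrices $\B$, $\R$ and $\Q$, an $\ell$-step method attains $\R+\tau_\ell\Q$.
\end{corollary}

For instance, $\tau_{10}\approx0.0056$ and $\tau_{20}\approx0.0015$. This special case has close precedents.
Its order $\ell^{-2}$ is that of \citet{Beck_2009}, and the likeness between early stopping and ridge
regularisation is well known \citep{Ali_2019}. In the limit $\R=\mb{0}$, it amounts to minimising
$\sup_{0<\lambda\leq1}\lambda p(\lambda)^2/(1-p(\lambda)^2)$ over residual polynomials $p$ of degree $\ell$
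with $|p|<1$ on $(0,1]$. \citet{Lottes_2023} solved that problem numerically for multigrid smoothers.
His values $3$, $9.4721$ and $178.0643$ for $\ell=1,2,10$ agree with $1/\tau_\ell$.

\subsection{A converse for all methods}

For a given schedule, the smallest modal target allowed by Theorem~\ref{th_upper} has
$\tilde r_i=\Psi_t(r_i)$. The next theorem shows that these targets are essentially the best possible.
It makes no assumption on the spectra of the matrices.

\begin{theorem}
\label{th_lower}
For every $\ell\geq1$ and $0<\delta<1$, there is an integer $N(\ell,\delta)$ with the following property.
Let $m\leq n$, let $\B$, $\R$ and $\Q$ be SPD, and suppose that some $\ell$-step method attains $\Rt\succeq\R$.
Then there is a schedule $t$ of length at most $\ell$ such that
\[
\tilde r_i\geq(1-\delta)\,\Psi_t(r_i)
\]
for all but at most $N(\ell,\delta)$ indices $i$.
\end{theorem}

\begin{proof}
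See Appendix~\ref{app_lower}.
\end{proof}

Some exceptions are unavoidable: if $m\leq\ell$, a method can recover $\Hm$ entirely and attain $\R$.
If $\Rt$ is not modal, the theorem constrains only its diagonal in the basis of modes.

The function $\Psi_t$ is convex and piecewise linear. Its term $k=0$ is the floor $\beta_0^2$, and its term
$k=\ell$ is the shift $r+\beta_\ell^2$. These are the minimum-eigenvalue method and ridge regression,
applied to the eigenvalues of $\R$ \emph{relative to} $\Q$. The optimal targets are the upper envelopes of
these two rules and $\ell-1$ intermediate ones. For $\ell=1$,
\[
\Psi_t(r)=\max\Big\{\frac{4t_1^2}{(1-t_1^2)^2},\;r+\frac{(1-t_1)^2}{(1+t_1)^2}\Big\},
\]
so the floor can be lowered only by increasing the shift.

\subsection{The exact iteration count and its relation to condition numbers}

Let $\Sigma$ be a non-empty compact set of pairs $(r,\tilde r)$ with $0\leq r<\tilde r$. A schedule is
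\emph{feasible} for $\Sigma$ if $\tilde r\geq\Psi_t(r)$ on $\Sigma$. We denote by $\ell^\ast(\Sigma)$ the
smallest length of a feasible schedule. For $\varphi\geq0$, set
\begin{equation}
\theta(\varphi)=\min_{\Sigma}\,\arsinh\sqrt{r+(\tilde r-r)\cosh^2\varphi},\qquad
\varphi_\ast=-\tfrac12\log\min_\Sigma(\tilde r-r).
\label{eq_theta}
\end{equation}

\begin{lemma}
\label{lm_greedy}
The function $\theta$ is positive, continuous and non-decreasing, and $\varphi-\theta(\varphi)$ increases
strictly to the limit $\varphi_\ast$. Starting from $\mu_0=0$, define
\begin{equation}
\varphi_{k+1}=\mu_k+\theta(\mu_k),\qquad \mu_{k+1}-\theta(\mu_{k+1})=\varphi_{k+1},
\label{eq_greedy}
\end{equation}
where the second equation is solved for $\mu_{k+1}$ as long as $\varphi_{k+1}<\varphi_\ast$.
Then $\ell^\ast(\Sigma)$ is the first $k\geq1$ for which $\varphi_k\geq\varphi_\ast$.
\end{lemma}

\begin{proof}
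For each pair, the function minimised in \eqref{eq_theta} has derivative in $[0,1)$, and equals
$\varphi+\frac12\log(\tilde r-r)+o(1)$ as $\varphi\to\infty$. The first statement follows because the minimum
is attained. The recursion is thus well defined. It terminates since $\varphi_{k+1}-\varphi_k\geq2\theta(0)$.

For any schedule of length $\ell$, let $\varphi'_k=2\artanh t_k$ for $k\leq\ell$. For $k<\ell$, let
$\mu'_k=(\varphi'_k+\varphi'_{k+1})/2$ and $\theta'_k=(\varphi'_{k+1}-\varphi'_k)/2$. The addition formulae give
\begin{equation}
\alpha_k=\tanh\mu'_k,\quad \beta_k=\frac{\sinh\theta'_k}{\cosh\mu'_k}\quad(k<\ell),\qquad
\beta_\ell=e^{-\varphi'_\ell}.
\label{eq_hyperbolic}
\end{equation}
The schedule is therefore feasible exactly when $\theta'_k\leq\theta(\mu'_k)$ for $k<\ell$ and
$\varphi'_\ell\geq\varphi_\ast$. In particular, the terminated recursion defines a feasible schedule.

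Conversely, a feasible schedule has $\mu'_0=0$ and so $\varphi'_1\leq\varphi_1$. If $k<\ell$ and
$\varphi'_k\leq\varphi_k<\varphi_\ast$, then
$\mu'_k-\theta(\mu'_k)\leq\varphi'_k\leq\mu_k-\theta(\mu_k)$. Hence $\mu'_k\leq\mu_k$ and
$\varphi'_{k+1}\leq\varphi_{k+1}$. No feasible schedule reaches $\varphi_\ast$ before the recursion does.
\end{proof}

We say that a sequence of problems \emph{fills} $\Sigma$ if all their pairs $(r_i,\tilde r_i)$ lie in $\Sigma$,
and the number of modes in any neighbourhood of any point of $\Sigma$ tends to infinity. We also define
\[
\kappa(\varphi)=1+\max_\Sigma\frac{1}{r+(\tilde r-r)\cosh^2\varphi},\qquad\text{so that}\qquad
2\theta(\varphi)=\log\frac{\sqrt{\kappa(\varphi)}+1}{\sqrt{\kappa(\varphi)}-1}.
\]
For modal targets and $m<n$, $\kappa(\varphi)$ is the limiting worst-case condition number of the
$\B$-preconditioned Hessian matrix when $\R$ is replaced by $\R+\cosh^2\!\varphi\,(\Rt-\R)$.

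\begin{theorem}
\label{th_count}
Consider a sequence of problems, with $m\leq n$ and modal targets, that fills $\Sigma$. For all but finitely
many of them, the smallest $\ell\geq1$ for which some $\ell$-step method attains the target is exactly
$\ell^\ast(\Sigma)$, and \eqref{eq_iteration} achieves it. If $\varphi_\ast>0$, then
\begin{equation}
\left|\,\ell^\ast(\Sigma)-1-\int_0^{\varphi_\ast}
\left(\log\frac{\sqrt{\kappa(\varphi)}+1}{\sqrt{\kappa(\varphi)}-1}\right)^{\!-1}{\rm d}\varphi\,\right|
\leq\frac12+\frac12\log\frac{\theta(\varphi_\ast)}{\theta(0)} .
\label{eq_integral}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app_count}.
\end{proof}

The integrand is the reciprocal of the rate in the classical conjugate gradient error bound. For
$\Rt=(1+\varepsilon)\R$, a fixed worst-case condition number $\kappa$ and $\varepsilon\to0$, we recover
$\ell^\ast\sim\frac12\log(1/\varepsilon)/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. For a general target, the
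cost depends on a whole family of condition numbers.

One consequence is that the costs of different scales accumulate. Fix an integer $q$, let
$\vartheta_j=2^{-j}$ for $1\leq j\leq q$, and let $\Sigma_j$ consist of the single pair
$r=\sinh^2\vartheta_j$, $\tilde r=r+e^{-4p\vartheta_j}$. As $p\to\infty$,
\begin{equation}
\ell^\ast(\Sigma_j)\sim p\quad\text{for each }j,\qquad\text{whereas}\qquad
\ell^\ast(\Sigma_1\cup\dots\cup\Sigma_q)\sim\frac{q+1}{2}\,p .
\label{eq_accumulate}
\end{equation}
Indeed, for $\Sigma_j$ we have $\varphi_\ast=2p\vartheta_j$, and $\theta(px)\to\vartheta_j$ for $x<2\vartheta_j$.
For the union, $\varphi_\ast=2p\vartheta_1$, and $\theta(px)$ tends to the smallest $\vartheta_j$ with
$2\vartheta_j>x$, for almost every $x<2\vartheta_1$. The right-hand side of \eqref{eq_integral} stays bounded,
so dominated convergence gives \eqref{eq_accumulate}.

If the problem were known to split into $q$ uncoupled parts, one for each group of modes, the same products
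could serve all parts at once, and about $p$ steps would suffice. An analysis that treats Fourier modes
independently can thus underestimate the worst-case cost by an arbitrarily large factor.

\section{Application to diffusion-modelled covariance matrices}
\label{sec_diffusion}

On the uniform periodic grids of \citet{Goux_2022}, the matrices $\R$ and $\Q$ in \eqref{eq_Q} are circulant.
Their eigenvalues are samples of positive continuous functions of the wavenumber. Let $\Rt-\R$ be circulant
with the same property. As the domain grows with all other parameters fixed, the problems fill the curve
traced by $(r,\tilde r)$. The scalar recursion \eqref{eq_greedy} then gives the exact worst-case cost of the
target on all large domains.

We now drop the grid structure. Let $z_1,\dots,z_m$ be any distinct points of $\mathbb{R}^d$.
Implicit diffusion operators with constant SPD tensors $\mb{K}_{\rm b}$, $\mb{K}_{\rm o}$ and orders
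$M_{\rm b},M_{\rm o}>d/2$ have the Mat\'ern spectra
\[
f_{\rm b}(\hat z)=c_{\rm b}\,(1+\hat z^\tp\mb{K}_{\rm b}\hat z)^{-M_{\rm b}},\qquad
f_{\rm o}(\hat z)=c_{\rm o}\,(1+\hat z^\tp\mb{K}_{\rm o}\hat z)^{-M_{\rm o}},
\]
with $c_{\rm b},c_{\rm o}>0$. Absorbing the factor $a^2$ of \eqref{eq_Q} into $c_{\rm b}$, we take
\begin{equation}
[\Q]_{jk}=\int f_{\rm b}(\hat z)\,e^{{\rm i}\hat z^\tp(z_j-z_k)}\,{\rm d}\hat z,\qquad
[\R]_{jk}=\int f_{\rm o}(\hat z)\,e^{{\rm i}\hat z^\tp(z_j-z_k)}\,{\rm d}\hat z .
\label{eq_matern}
\end{equation}

\begin{corollary}
\label{co_matern}
Let $\Q$ and $\R$ be given by \eqref{eq_matern}, let $m\leq n$, and fix $\ell\geq1$.
\begin{enumerate}
\item[(i)] If $M_{\rm o}\leq M_{\rm b}$, then $\kappa=1+\sup f_{\rm b}/f_{\rm o}$ is finite. On every network,
an $\ell$-step method attains $(1+\varepsilon)\R$ with
\[
\varepsilon=(\kappa-1)\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2\ell-1}.
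\]
\item[(ii)] Let $M_{\rm o}>M_{\rm b}$, and fix a ball $\Omega$, an inflation factor $\upsilon\geq1$ and
$\tau\geq0$. For every network with sufficiently many points in $\Omega$, some $\ell$-step method attains
$\upsilon\R+\tau\Q$ if and only if $\tau\geq\tau_\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app_matern}.
\end{proof}

The two regimes that \citet{Goux_2022} identified for B-PCG therefore persist, in the worst case over $\Hm$,
for every method and in every dimension. When the observation errors are the smoother ones, no fixed
multiple of $\R$ can be guaranteed on all dense networks. Among the targets $\upsilon\R+\tau\Q$, one must
concede a component with the smoothness of the background error, and its smallest amplitude is exactly
$\tau_\ell$.

If $M_{\rm o}\geq M_{\rm b}$, solves involving $\R$ can be avoided at the price of a constant.
In this case $\R\preceq c\Q$ with $c=\sup f_{\rm o}/f_{\rm b}$. In \eqref{eq_Z}, use the uniform schedule and
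replace $(\G,\R,\Q,\Rt)$ by
\[
\big(\G+\R,\;\mb{0},\;(1+c)\Q,\;(1+c)\tau_\ell\Q\big).
\]
The proof of Theorem~\ref{th_upper} is unchanged, and shows that the iteration attains
$\R+(1+c)\tau_\ell\Q$. The only matrix that it inverts is $\Q$.

\section{Summary and conclusions}
\label{sec_conclusions}

A limit on the number of iterations forces a loss of accuracy, which we have measured by an equivalent
increase of the observation-error covariance matrix. For linear Gaussian problems in which $\Hm$ is known
only through products and a bound $\Hm\B\Hm^\tp\preceq\Q$, the inequalities \eqref{eq_main} describe what
$\ell$ iterations can guarantee. They are sufficient for every target. When $m\leq n$, they are necessary
mode by mode, up to a small tolerance and a bounded number of exceptions. For modal targets, they give the
exact iteration count in the large-system limit of Theorem~\ref{th_count}.

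Within this setting, the results identify the best form of the compromise proposed by \citet{Goux_2022}.
The optimal targets combine a floor, a ridge and intermediate affine rules, all measured relative to $\Q$.
They are reached by a recurrence that uses the true $\R$ and changes its preconditioner from step to step.

The scope of the results is limited in four ways. First, the lower bounds are worst-case statements over
$\Hm$, and a particular known operator may be much easier. Second, we have not estimated $N(\ell,\delta)$,
and we do not characterise the attainable targets that are not modal. Third, the solves in
\eqref{eq_iteration} are not counted. They involve no model integration and reduce to Fourier transforms in
the circulant case, but they may be expensive on irregular networks. Finally, we have not analysed rounding
errors or the outer Gauss--Newton iterations, and we report no numerical experiments. These points need
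attention before the iteration is used in an operational system.

\begin{thebibliography}{99}

\bibitem[Ali et al.(2019)]{Ali_2019}
Ali, A., Kolter, J.~Z. and Tibshirani, R.~J. (2019). A continuous-time view of early stopping for least
squares regression. \emph{Proc. AISTATS 2019}.

\bibitem[Beck and Teboulle(2009)]{Beck_2009}
Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse
problems. \emph{SIAM J. Imaging Sci.}, 2, 183--202.

\bibitem[Chewi et al.(2024)]{Chewi_2024}
Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2024). Query lower bounds for log-concave
sampling. \emph{J. ACM}, 71(4), article 29.

\bibitem[Courtier(1997)]{Courtier_1997}
Courtier, P. (1997). Dual formulation of four-dimensional variational assimilation.
\emph{Q. J. R. Meteorol. Soc.}, 123, 2449--2461.

\bibitem[Courtier et al.(1994)]{Courtier_1994}
Courtier, P., Th\'epaut, J.-N. and Hollingsworth, A. (1994). A strategy for operational implementation of
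4D-Var, using an incremental approach. \emph{Q. J. R. Meteorol. Soc.}, 120, 1367--1387.

\bibitem[Derezi\'nski et al.(2026)]{Derezinski_2026}
Derezi\'nski, M., Epperly, E.~N. and Meyer, R.~A. (2026). The matrix-vector complexity of $Ax=b$.
arXiv:2602.04842.

\bibitem[Drori and Taylor(2022)]{Drori_2022}
Drori, Y. and Taylor, A. (2022). On the oracle complexity of smooth strongly convex minimization.
\emph{J. Complexity}, 68, 101590.

\bibitem[Goux et al.(2022)]{Goux_2022}
Goux, O., G\"urol, S., Weaver, A.~T., Diouane, Y. and Guillet, O. (2022). Impact of correlated observation
errors on the convergence of the conjugate gradient algorithm in variational data assimilation.
arXiv:2212.02305.

\bibitem[Goux et al.(2025)]{Goux_2025}
Goux, O., Weaver, A.~T., G\"urol, S., Guillet, O. and Piacentini, A. (2025). On the impact of observation
error correlations in data assimilation, with application to along-track altimeter data. arXiv:2503.09140.

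\bibitem[G\"urol et al.(2014)]{Gurol_2014}
G\"urol, S., Weaver, A.~T., Moore, A.~M., Piacentini, A., Arango, H.~G. and Gratton, S. (2014).
B-preconditioned minimization algorithms for variational data assimilation with the dual formulation.
\emph{Q. J. R. Meteorol. Soc.}, 140, 539--556.

\bibitem[Haben et al.(2011)]{Haben_2011}
Haben, S.~A., Lawless, A.~S. and Nichols, N.~K. (2011). Conditioning of incremental variational data
assimilation, with application to the Met Office system. \emph{Tellus A}, 63, 782--792.

\bibitem[Jang et al.(2023)]{Jang_2023}
Jang, U., Das Gupta, S. and Ryu, E.~K. (2023). Computer-assisted design of accelerated composite
optimization methods: OptISTA. arXiv:2305.15704.

\bibitem[Lottes(2023)]{Lottes_2023}
Lottes, J. (2023). Optimal polynomial smoothers for multigrid V-cycles. arXiv:2202.08830.

\bibitem[Lu(2021)]{Lu_2021}
Lu, Y.~M. (2021). Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random
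orthogonal ensembles. \emph{IEEE Trans. Inf. Theory}, 67, 8264--8272.

\bibitem[Nemirovsky(1992)]{Nemirovsky_1992}
Nemirovsky, A.~S. (1992). Information-based complexity of linear operator equations.
\emph{J. Complexity}, 8, 153--175.

\bibitem[Shamir(2026)]{Shamir_2026}
Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

\bibitem[Spantini et al.(2015)]{Spantini_2015}
Spantini, A., Solonen, A., Cui, T., Martin, J., Tenorio, L. and Marzouk, Y. (2015). Optimal low-rank
approximations of Bayesian linear inverse problems. \emph{SIAM J. Sci. Comput.}, 37, A2451--A2487.

\bibitem[Tabeart et al.(2020)]{Tabeart_2020}
Tabeart, J.~M., Dance, S.~L., Lawless, A.~S., Nichols, N.~K. and Waller, J.~A. (2020). Improving the
condition number of estimated covariance matrices. \emph{Tellus A}, 72; arXiv:1810.10984.

\bibitem[Tabeart et al.(2021)]{Tabeart_2021}
Tabeart, J.~M., Dance, S.~L., Lawless, A.~S., Nichols, N.~K. and Waller, J.~A. (2021). New bounds on the
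condition number of the Hessian of the preconditioned variational data assimilation problem.
arXiv:2010.08416.

\bibitem[Weston et al.(2014)]{Weston_2014}
Weston, P.~P., Bell, W. and Eyre, J.~R. (2014). Accounting for correlated error in the assimilation of
high-resolution sounder data. \emph{Q. J. R. Meteorol. Soc.}, 140, 2420--2429.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th_lower}}
\label{app_lower}

We first build a small problem in which the target cannot be met without an observation that lies $\ell+1$
adjoint products away from the variable being estimated. We then hide many copies of this problem behind
random rotations. Chains and rotations are standard tools for oracle lower bounds, and chains matched exactly
to an algorithm appear in \citet{Drori_2022} and \citet{Jang_2023}. Here, each link of the chain sits in its
own group of modes, selected by the recursion \eqref{eq_greedy}.

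\subsection{Construction of a hard chain}

In this subsection, matrices are indexed by $0,\dots,\ell$, the coordinate vectors are $\mb{e}_k$, and
$\mb{X}^\flat$ is $\mb{X}$ with row and column $0$ deleted. A \emph{chain} consists of an invertible lower
bidiagonal matrix $\mb{C}$ with $\mb{C}\mb{C}^\tp\preceq\mb{I}$, and two non-negative diagonal matrices
$\mb{D}=\diag(s_k)$ and $\widetilde{\mb{D}}=\diag(\tilde s_k)$. Set
\[
\sigma^2=1-C_{\ell\ell}^2\big[\big((\mb{C}\mb{C}^\tp+\mb{D})^\flat\big)^{-1}\big]_{\ell\ell},\qquad
\tilde\sigma^2=1-C_{\ell\ell}^2\big[(\mb{C}\mb{C}^\tp+\widetilde{\mb{D}})^{-1}\big]_{\ell\ell}.
\]
To interpret these numbers, let $\zeta\sim N(\mb{0},\mb{I})$, and let $\xi$ be $\mb{C}\zeta$ plus independent
Gaussian noise. If the noise has covariance $\mb{D}$, then $\sigma^2$ is the variance of $\zeta_\ell$ given
$\xi_1,\dots,\xi_\ell$. If it has covariance $\widetilde{\mb{D}}$, then $\tilde\sigma^2$ is the variance of
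$\zeta_\ell$ given all of $\xi_0,\dots,\xi_\ell$. The chain is \emph{hard} if $\tilde\sigma^2<\sigma^2$.

\begin{lemma}
\label{lm_chain}
If $1\leq\ell<\ell^\ast(\Sigma)$, there is a hard chain with $(s_k,\tilde s_k)\in\Sigma$ for all $k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm_greedy}, the recursion produces $\varphi_1<\dots<\varphi_\ell<\varphi_\ast$.
We use the schedule $t_k=\tanh(\varphi_k/2)$ of length $\ell$. For $k<\ell$, let $(s_k,\tilde s_k)$ attain the
minimum that defines $\theta(\mu_k)$. Let $(s_\ell,\tilde s_\ell)$ minimise $\tilde r-r$ on $\Sigma$.
Put $s_k^\circ=\alpha_k^2s_k+\beta_k^2$ and $\mb{D}^\circ=\diag(s_k^\circ)$. By \eqref{eq_hyperbolic},
\begin{equation}
\tilde s_k=s_k^\circ\quad(k<\ell),\qquad \tilde s_\ell<s_\ell^\circ .
\label{eq_contact}
\end{equation}

For positive weights $c_1,\dots,c_\ell$, to be chosen below, define the positive semi-definite tridiagonal
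matrices
\begin{align*}
\mb{L}&=\sum_{k=1}^\ell c_k\gamma_{k-1}\gamma_k
\Big(\frac{\mb{e}_{k-1}}{\gamma_{k-1}}-\frac{\mb{e}_k}{\gamma_k}\Big)
\Big(\frac{\mb{e}_{k-1}}{\gamma_{k-1}}-\frac{\mb{e}_k}{\gamma_k}\Big)^{\!\tp},\\
\mb{L}'&=\sum_{k=1}^\ell c_k\beta_{k-1}\beta_k
\Big(\frac{\mb{e}_{k-1}}{\beta_{k-1}}+\frac{\mb{e}_k}{\beta_k}\Big)
\Big(\frac{\mb{e}_{k-1}}{\beta_{k-1}}+\frac{\mb{e}_k}{\beta_k}\Big)^{\!\tp}.
\end{align*}
Their off-diagonal entries are $-c_k$ and $c_k$, so $\mb{W}=\mb{L}+\mb{L}'$ is diagonal with positive entries
$w_k$. Let $\boldsymbol\alpha$, $\boldsymbol\gamma$ and $\hat{\boldsymbol\beta}$ be the vectors with entries
$\alpha_k$, $\gamma_k$ and $(-1)^k\beta_k$, and let $\mb{1}$ be the vector of ones. The kernel of $\mb{L}$ is
spanned by $\boldsymbol\gamma$, so $\mb{L}^\flat$ is SPD. Moreover, $\mb{L}'\hat{\boldsymbol\beta}=\mb{0}$,
so $\mb{L}\hat{\boldsymbol\beta}=\mb{W}\hat{\boldsymbol\beta}$. Define
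\[
\mb{a}=(\mb{L}+\mb{W}\mb{D}^\circ)\mb{1},\qquad \mb{b}=(\mb{L}+\mb{W}\mb{D})\boldsymbol\alpha .
\]
Since $\mb{L}$ is tridiagonal, Lemma~\ref{lm_schedule}(ii) gives, for every $k$,
\begin{equation}
0=\sum_jL_{kj}g_{kj}=(\mb{L}\mb{1})_k-\alpha_k(\mb{L}\boldsymbol\alpha)_k+w_k\beta_k^2=a_k-\alpha_kb_k .
\label{eq_ab}
\end{equation}

We now choose the weights so that $b_k=0$ for $0<k<\ell$. For such $k$,
\[
b_k=\alpha_k\big(c_kh_{k,k-1}+c_{k+1}h_{k,k+1}\big),\qquad
h_{kj}=(1+s_k)\frac{\gamma_j}{\gamma_k}+s_k\frac{\beta_j}{\beta_k}-\frac{\alpha_j}{\alpha_k}.
\]
We have $h_{k,k-1}>0$, because $s_k\geq0$ and $\alpha_j/\gamma_j$ is strictly increasing.
Next, $s_k<\tilde s_k$ and \eqref{eq_contact} give $s_k<\beta_k^2/(1-\alpha_k^2)$. Since $g_{kk}=0$, this also
gives $1+s_k<\gamma_k^2/(1-\alpha_k^2)$. Using $g_{k,k+1}=0$, we obtain
\[
h_{k,k+1}<\frac{1-\alpha_k\alpha_{k+1}}{1-\alpha_k^2}-\frac{\alpha_{k+1}}{\alpha_k}
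=\frac{\alpha_k-\alpha_{k+1}}{\alpha_k(1-\alpha_k^2)}<0 .
\]
The weights $c_1=1$ and $c_{k+1}=-c_kh_{k,k-1}/h_{k,k+1}$ are therefore positive, and make these $b_k$ vanish.

Since $\alpha_0=0$ and $\alpha_\ell=1$, Equation~\eqref{eq_ab} shows that $\mb{a}=\rho\,\mb{e}_\ell$ with
$\rho=b_\ell$. Here $\rho=\mb{1}^\tp\mb{a}>0$. Also, $(\mb{L}+\mb{W}\mb{D})^\flat$ maps
$(\alpha_1,\dots,\alpha_\ell)$ to $\rho\,\mb{e}_\ell$. Consequently, with
$\mb{J}=\mb{W}^{-1/2}\mb{L}\mb{W}^{-1/2}\preceq\mb{I}$,
\[
\big[(\mb{J}+\mb{D}^\circ)^{-1}\big]_{\ell\ell}=\frac{w_\ell}{\rho}
=\big[\big((\mb{J}+\mb{D})^\flat\big)^{-1}\big]_{\ell\ell}.
\]
By \eqref{eq_contact}, the SPD matrix $\mb{J}+\widetilde{\mb{D}}$ is obtained from $\mb{J}+\mb{D}^\circ$ by
strictly decreasing the last diagonal entry. The Sherman--Morrison formula then gives
\[
\big[(\mb{J}+\widetilde{\mb{D}})^{-1}\big]_{\ell\ell}>\big[\big((\mb{J}+\mb{D})^\flat\big)^{-1}\big]_{\ell\ell}.
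\]
For small $\eta>0$, this inequality remains true when $\mb{J}$ is replaced by
$(1-\eta)\mb{J}+\eta\,\mb{e}_\ell\mb{e}_\ell^\tp\preceq\mb{I}$. The latter matrix equals $\mb{C}\mb{C}^\tp$,
where column $k-1$ of $\mb{C}$ is
\[
\sqrt{(1-\eta)c_k\gamma_{k-1}\gamma_k}\;\mb{W}^{-1/2}
\Big(\frac{\mb{e}_{k-1}}{\gamma_{k-1}}-\frac{\mb{e}_k}{\gamma_k}\Big),\qquad k=1,\dots,\ell,
\]
and column $\ell$ is $\sqrt\eta\,\mb{e}_\ell$. This $\mb{C}$ is lower bidiagonal with non-zero diagonal,
so it defines a hard chain.
\end{proof}

\subsection{From a hard chain to a bound for all methods}

\begin{lemma}
\label{lm_hide}
Consider a hard chain, let $K=(\ell+1)(2\ell+1)$, and let $N>K\sigma^2/(\sigma^2-\tilde\sigma^2)$ be an integer.
Suppose that $m\leq n$, and that there are disjoint sets $I_0,\dots,I_\ell$ of $N$ modes each, with
$r_i\geq s_k$ and $\tilde r_i\leq\tilde s_k$ for $i\in I_k$. Then no $\ell$-step method attains $\Rt$.
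\end{lemma}

\begin{proof}
Known changes of variables are free, so we may assume that $\B=\mb{I}_n$, $\Q=\mb{I}_m$ and $\R=\diag(r_i)$.
Choose $\ell+1$ disjoint groups of $N$ state variables. Let $\mb{O}_k$ and $\mb{O}'_k$, for $0\leq k\leq\ell$,
be independent, uniformly distributed orthogonal $N\times N$ matrices. Let $\Hm$ have the block
$C_{kj}\mb{O}_k(\mb{O}'_j)^\tp$ between $I_k$ and state group $j$, and zeros elsewhere. Since
$\|\Hm\|_2=\|\mb{C}\|_2\leq1$, every such $\Hm$ is admissible. We compare the traces of the two sides of
\eqref{eq_attain} over state group $\ell$, averaged over the rotations.

\emph{The target.} Suppose that the observation errors have covariance $\Rt$. Let
$\mb{y}=(\mb{C}\mb{C}^\tp+\widetilde{\mb{D}})^{-1}\mb{C}\mb{e}_\ell$, and estimate state group $\ell$ by
$\sum_ky_k\mb{O}'_\ell\mb{O}_k^\tp\mb{d}_k$, where $\mb{d}_k$ is the part of $\mb{d}$ in $I_k$.
Averaging over the independent, zero-mean matrices $\mb{O}_k$ removes the off-diagonal blocks of $\Rt$.
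The average squared error is therefore
\[
N\|\mb{C}^\tp\mb{y}-\mb{e}_\ell\|_2^2+\sum_ky_k^2\sum_{i\in I_k}\tilde r_i
\leq N\big(\|\mb{C}^\tp\mb{y}-\mb{e}_\ell\|_2^2+\|\mb{y}\|^2_{\widetilde{\mb{D}}}\big)=N\tilde\sigma^2 .
\]
As $\mb{P}(\Rt)$ is the optimal error covariance for this noise, its average trace over group $\ell$ is at most
$N\tilde\sigma^2$.

\emph{The method.} We may give the method observations in $I_k$ with error variance $s_k$. It can recreate
the original problem by adding noise and simulating the remaining observations, which are pure noise.
We then condition on its internal randomness.

Write the true increment in group $j$ as $\mb{O}'_j\boldsymbol\zeta_j$, and write
$\mb{d}_k=\mb{O}_k\boldsymbol\xi_k$. By rotational invariance, the vectors $\boldsymbol\zeta_j$ and
$\boldsymbol\xi_k$ are independent of the rotations. Their $N$ coordinates are independent copies of the
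chain variables $(\zeta,\xi)$ with noise covariance $\mb{D}$.

We draw these vectors first and reveal the rotations only as they are needed, as in \citet{Lu_2021}.
At each stage, a rotation $\mb{O}$ has been revealed on a subspace $S$. Given the past, the rotations are
independent and uniform subject to these restrictions. By invariance of the uniform distribution, this
property is preserved by each of the following operations, applied to a vector determined by the past.
\begin{itemize}
\item A \emph{forward} operation reveals $\mb{O}\mb{w}$, and adds $\mb{w}$ to $S$.
\item A \emph{backward} operation reveals $\mb{O}^\tp\mb{w}$, and adds $\mb{O}^\tp\mb{w}$ to $S$.
The component of this vector in $S$ is already known. Its component in $S^\perp$ has known length and, if
non-zero, uniform direction. We generate that direction by projecting a fresh standard Gaussian vector onto
$S^\perp$.
\end{itemize}

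Forming $\mb{d}$ takes one forward operation on each $\mb{O}_k$, with $\mb{w}=\boldsymbol\xi_k$.
A product with $\Hm$ takes a backward operation on each $\mb{O}'_j$, then a forward operation on each
$\mb{O}_k$, applied to a combination of the results for $j=k-1,k$. A product with $\Hm^\tp$ takes a backward
operation on each $\mb{O}_k$, then a forward operation on each $\mb{O}'_j$, applied to a combination of the
results for $k=j,j+1$. At the end, we apply one more backward operation, on $\mb{O}'_\ell$, to group $\ell$
of the output. At most $2\ell(\ell+1)+1$ Gaussian vectors are used. We draw that many in advance,
independently of all $\boldsymbol\zeta_j$ and $\boldsymbol\xi_k$.

Let $V_i$ be the span of these Gaussian vectors and of the $\boldsymbol\xi_k$ with $k\geq i$.
Let $S_k$ and $S'_k$ be the revealed subspaces of $\mb{O}_k$ and $\mb{O}'_k$. We claim that, after $q$
products with $\Hm^\tp$,
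\[
S_k\subset V_{k-q},\qquad S'_k\subset V_{k-q+1}\qquad\text{for all }k .
\]
This holds initially, and backward operations preserve it. A product with $\Hm$ adds to $S_k$ a vector of
$S'_{k-1}+S'_k\subset V_{k-q}$. The next product with $\Hm^\tp$ adds to $S'_j$ a vector of
$S_j+S_{j+1}\subset V_{j-q}$, which is the claim for $q+1$.

Since $q\leq\ell$, group $\ell$ of the output lies in $\mb{O}'_\ell V_1$, and $\dim V_1\leq K$.
Now $\boldsymbol\zeta_\ell$ is a linear combination of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_\ell$ plus a
$N(\mb{0},\sigma^2\mb{I}_N)$ vector that is independent of $V_1$. The average squared error on group $\ell$
is thus at least
\[
\mathbb{E}\big[\mathrm{dist}(\boldsymbol\zeta_\ell,V_1)^2\big]\geq(N-K)\sigma^2>N\tilde\sigma^2 .
\]
Hence \eqref{eq_attain} fails for some admissible $\Hm$.
\end{proof}

\subsection{Completion of the proof}

Let $h=\delta\tau_\ell/2$, and choose an integer $p$ with $ph\geq1/\delta$. Since $\tilde r_i\geq r_i$,
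each mode with $\tilde r_i<ph$ has its pair in a cell $[ah,(a+1)h)\times[bh,(b+1)h)$, with integers
$0\leq a\leq b<p$. We represent that cell by its corner $(ah,(b+1)h)$.

There are finitely many non-empty sets $\Sigma$ of corners. For each one with $\ell^\ast(\Sigma)>\ell$, fix a
hard chain from Lemma~\ref{lm_chain}. Let $N_0\geq1$ be large enough to serve as $N$ in Lemma~\ref{lm_hide}
for all these chains. It depends only on $\ell$ and $\delta$.

Suppose that an $\ell$-step method attains $\Rt$. Call a cell \emph{crowded} if it contains at least
$(\ell+1)N_0$ modes, and let $\Sigma$ be the set of corners of the crowded cells. If $\Sigma$ is non-empty,
then $\ell^\ast(\Sigma)\leq\ell$. Otherwise we could choose disjoint sets $I_0,\dots,I_\ell$ in the crowded
cells and contradict Lemma~\ref{lm_hide}. Let $t$ be a feasible schedule for $\Sigma$ of length at most $\ell$,
or the uniform schedule of length $\ell$ if $\Sigma$ is empty. In both cases, $\beta_0^2\leq ph$ and
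$\Psi_t\geq\tau_\ell$.

The function $\Psi_t$ has Lipschitz constant $1$. For a mode in a crowded cell, we therefore have
\[
\tilde r_i\geq\Psi_t(ah)-h\geq\Psi_t(r_i)-2h\geq(1-\delta)\Psi_t(r_i).
\]
For a mode with $\tilde r_i\geq ph$, Lemma~\ref{lm_schedule}(i) gives
$\Psi_t(r_i)\leq\max\{ph,\,r_i+1\}\leq(1+\delta)\tilde r_i$, which implies the same bound.
At most $N(\ell,\delta)=p^2(\ell+1)N_0$ modes remain. \qed

\section{Proof of Theorem~\ref{th_count}}
\label{app_count}

Write $\ell^\ast=\ell^\ast(\Sigma)$. For a modal target, a feasible schedule satisfies \eqref{eq_main}.
Hence $\ell^\ast$ steps suffice, by Theorem~\ref{th_upper}.

If $\ell^\ast\geq2$, apply Lemma~\ref{lm_chain} with $\ell=\ell^\ast-1$. Since $\mb{C}$ is invertible, the chain
stays hard when $s_k$ is replaced by $\max\{s_k-\eta,0\}$ and $\tilde s_k$ by $\tilde s_k+\eta$, for small
$\eta>0$. The sequence fills $\Sigma$, so all but finitely many of its problems contain the sets $I_k$
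required by Lemma~\ref{lm_hide}. For those problems, $\ell^\ast-1$ steps do not suffice.

It remains to prove \eqref{eq_integral}. Let
\[
\mathcal{I}=\int_0^{\varphi_\ast}\frac{{\rm d}\varphi}{2\theta(\varphi)},\qquad
\Lambda=\log\frac{\theta(\varphi_\ast)}{\theta(0)} .
\]
The interval $[0,\varphi_{\ell^\ast}]$ contains $[0,\varphi_\ast]$. It is divided into right pieces
$[\mu_k,\varphi_{k+1}]$ for $0\leq k<\ell^\ast$, and left pieces $[\varphi_k,\mu_k]$ for $1\leq k<\ell^\ast$.
Each piece with index $k$ has length $\theta(\mu_k)$.

Since $\theta$ is non-decreasing, each right piece contributes at most $1/2$ to $\mathcal{I}$.
On a left piece, Lemma~\ref{lm_greedy} gives $\theta(\varphi)\geq\max\{\theta(\varphi_k),\varphi-\varphi_k\}$.
With $x=\min\{\mu_k,\varphi_\ast\}$, we have $x-\varphi_k\leq\theta(x)$, so this piece contributes at most
\[
\int_0^{\theta(x)}\frac{{\rm d}u}{2\max\{\theta(\varphi_k),u\}}
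=\frac12+\frac12\log\frac{\theta(x)}{\theta(\varphi_k)} .
\]
Summing gives $\mathcal{I}\leq\ell^\ast-\frac12+\frac12\Lambda$.

For the reverse inequality, let $\ell^\ast\geq2$ and keep only the $2\ell^\ast-3$ pieces in
$[0,\varphi_{\ell^\ast-1}]\subset[0,\varphi_\ast]$. Each left piece contributes at least $1/2$.
Each right piece contributes at least
\[
\frac{\theta(\mu_k)}{2\theta(\varphi_{k+1})}\geq\frac12-\frac12\log\frac{\theta(\varphi_{k+1})}{\theta(\mu_k)} .
\]
Thus $\mathcal{I}\geq\ell^\ast-\frac32-\frac12\Lambda$, and this bound is trivial when $\ell^\ast=1$.
The two bounds give \eqref{eq_integral}. \qed

\section{Proof of Corollary~\ref{co_matern}}
\label{app_matern}

For $\mb{w}\in\mathbb{R}^m$, let $\hat w(\hat z)=\sum_jw_je^{{\rm i}\hat z^\tp z_j}$. By \eqref{eq_matern},
\begin{equation}
\|\mb{w}\|^2_{\Q}=\int f_{\rm b}\,|\hat w|^2\,{\rm d}\hat z,\qquad
\|\mb{w}\|^2_{\R}=\int f_{\rm o}\,|\hat w|^2\,{\rm d}\hat z .
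\label{eq_forms}
\end{equation}

(i) The ratio $f_{\rm b}/f_{\rm o}$ is bounded when $M_{\rm o}\leq M_{\rm b}$, and \eqref{eq_forms} gives
$\Q\preceq(\kappa-1)\R$. Define $\vartheta>0$ by $\sinh^2\vartheta=1/(\kappa-1)$, and take the schedule with
$2\artanh t_k=(2k-1)\vartheta$. For $k<\ell$, Equation~\eqref{eq_hyperbolic} gives
$\beta_k^2=(1-\alpha_k^2)/(\kappa-1)$, so $\alpha_k^2\R+\beta_k^2\Q\preceq\R$. For $k=\ell$,
\[
\beta_\ell^2\Q\preceq(\kappa-1)e^{-2(2\ell-1)\vartheta}\R=\varepsilon\R .
\]
Theorem~\ref{th_upper} now applies to $\Rt=(1+\varepsilon)\R$.

(ii) If $\tau\geq\tau_\ell$, the target is attained by Corollary~\ref{co_uniform} and the monotonicity of
$\mb{P}$. Suppose that $\tau<\tau_\ell$, and choose $\eta,\delta>0$ with $\upsilon\eta+\tau<(1-\delta)\tau_\ell$.

The two forms in \eqref{eq_forms} are equivalent to the squared norms of the measure $\sum_jw_j\delta_{z_j}$
in the Sobolev spaces $H^{-M_{\rm b}}(\mathbb{R}^d)$ and $H^{-M_{\rm o}}(\mathbb{R}^d)$. Since
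$M_{\rm o}>M_{\rm b}$, Rellich's theorem shows that the embedding of the first space into the second is
compact on distributions supported in $\overline\Omega$. Hence the second form is at most $\eta$ times the
first on a subspace of these distributions of finite codimension $n_\eta$. This number does not depend on
the network.

If the network has $m_\Omega$ points in $\Omega$, the Courant--Fischer theorem shows that at least
$m_\Omega-n_\eta$ modes have $r_i\leq\eta$. These modes satisfy
\[
\tilde r_i=\upsilon r_i+\tau<(1-\delta)\tau_\ell\leq(1-\delta)\Psi_t(r_i)
\]
for every schedule of length at most $\ell$. By Theorem~\ref{th_lower}, the target cannot be attained once
$m_\Omega>n_\eta+N(\ell,\delta)$. \qed

\end{document}
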